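# Rank data generated by any sorting algorithm require polynomially many judges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank data can be modelled as the output of a sorting algorithm whose paired comparisons are correct with probability $\pi$. The question of which algorithm best conveys the reference rank is studied here over all sorting algorithms at once. For every $\pi\in(\frac12,1)$ there is a $c>0$ such that, whatever the algorithm, a judge sorting $m$ objects compares on average only $O(m^{1-c})$ of the $m-1$ pairs that are neighbours in the reference rank. It follows that $\Omega(m^c)$ independent judges are needed to recover this rank, even when all their comparisons are observed. Under the Mallows $\Phi$ model, which is built from the same Bernoulli comparisons, $O(\log m)$ judges suffice. The proof sets the information gained on the reference rank against the freedom lost in the final ranking, at every pair of scales. A polynomial number of judges is also shown to be sufficient for every algorithm.

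*Key words and phrases.* Full rank data, sorting process, noisy comparisons, sample complexity, log-concave projection.

## 1 Introduction

Rankings are often collected from several judges in order to discover an order that none of them knows exactly. The number of judges needed depends on how each of them turns fallible impressions into a coherent ranking. This paper considers judges who do so by sorting.

A rank datum on $m$ objects is written as an *ordering* $x=(x_1,\dots,x_m)$ in the set $\mathscr P_m$ of permutations, where $x_k$ is the object in position $k$. The *ranking* $x^{-1}$ gives the position $x^{-1}_u$ of each object $u$. The unknown reference ordering is $\mu$, the number of judges is $n$, and $K$ is the Kendall distance.

Suppose that each paired comparison agrees with $\mu$ with probability $\pi>\frac12$, independently of the others. There are two natural ways to obtain a transitive result. In the first, the judge compares all pairs and starts again until no cycle appears. This gives the Mallows $\Phi$ model [15], for which $\Theta(\log m)$ judges are necessary and sufficient to recover $\mu$ [3]. In the second, proposed by Biernacki and Jacques [2], the judge runs a sorting algorithm and accepts every answer. They worked out the case of insertion sort, called the ISR model. They also observed that every sorting algorithm defines a model, and raised the question of which one is the most appropriate.

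Earlier work on the second mechanism treats particular algorithms. The inversions left by erroneous comparisons have been counted for quicksort [1, 9] and merge sort [10]. The work closest to ours is that of Maystre and Grossglauser [16]. Under Bradley–Terry noise with randomly spaced strengths, where distant objects are rarely confused, they prove that $O(\log^5m)$ runs of quicksort give the exact position of almost every object.

One could hope for a similar result under Bernoulli noise, with a well chosen algorithm. Counting comparisons does not exclude it. An algorithm that may repeat questions and overrule answers finds $\mu$ with $O(m\log m)$ comparisons [7, 8], which is the work of a bounded number of quicksort judges.

We prove that no sorting algorithm achieves this. For every fixed $\pi<1$, the required number of judges grows as a power of $m$. To our knowledge, no superlogarithmic lower bound valid for all sorting algorithms was known.

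Section 2 defines the models and states the main theorem. Section 3 derives its consequences for estimation, and Section 4 illustrates them on insertion sort and quicksort. Section 5 discusses open questions. The main theorem is proved in the appendices.

## 2 A generative model based on an arbitrary sorting algorithm

### 2.1 Modelling a stochastic sorting process

A *sorting algorithm* receives $m\ge2$ objects in a presentation order $y$. At each step it compares two objects whose relative order does not follow by transitivity from the previous answers. The choice may depend on $y$, on these answers and on private randomness. The algorithm stops when the answers determine a total order $x$, which it returns. There is no restriction on its number of comparisons or its running time.

Each answer agrees with $\mu$ with probability $\pi\in(\frac12,1)$, independently, and we write $\theta=2\pi-1$. Algorithms that ask deducible questions are covered if the judge answers these by deduction. The essential feature is that $x$ agrees with all the answers given.

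### 2.2 Main property of sorting models

Two objects are called *neighbours* if they are consecutive in $\mu$.

**Theorem 1.** *For every $\pi\in(\frac12,1)$ there are $c\in(0,1)$ and $C_1\ge1$ with the following property. Let $\mu$ be uniform on $\mathscr P_m$, and let $y$ have any distribution independent of $\mu$. Then, for every $m$ and every sorting algorithm, the expected number of comparisons between neighbours is at most $C_1m^{1-c}$.*

When $\pi=1$, all $m-1$ pairs of neighbours are compared. An arbitrarily small fixed error rate therefore changes the exponent.

### 2.3 Idea of the proof

The following outline is informal. The proof itself is in Appendices A to D.

- *Guesses.* An answer can be seen as correct with probability $\theta$, and as a fair coin otherwise. A coin says nothing on $\mu$, but it constrains $x$ like any other answer.
- *Two scales.* A comparison has a *precision*, the conditional probability that it involves neighbours. It also has a *length*, the expected distance between its two objects in $x$.
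- *Two inequalities.* Gaining precision requires informative answers (Proposition 4). Every answer, informative or not, uses up length (Proposition 5).
- *Conclusion.* Lengths thus decrease faster than precisions increase. They reach their minimum value 1 while precisions are still polynomially small.

The difficulty is that an algorithm may sacrifice many objects to locate a few, move groups of objects as blocks, and interleave work at different scales. Both inequalities are therefore proved at every pair of scales, and then averaged with power weights.

## 3 Estimation of the reference rank

We consider $n$ judges who are independent given $\mu$ and have the same reliability $\pi$.

### 3.1 A lower bound for every algorithm and every estimator

**Theorem 2.** *Let $c$ and $C_1$ be as in Theorem 1, let $C_2=32C_1$, and let $\mu$ be uniform. The judges may use different sorting algorithms, with any presentation orders independent of $\mu$. Let $\hat\mu$ be any estimator, possibly using the algorithms, the presentation orders and all the answers. Then*

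$$
\mathrm P(\hat\mu=\mu)\le \frac{C_2\,n}{m^{c}},
$$

*and, whenever $n\le m^c/C_2$,*

$$
\mathrm E\,K(\hat\mu,\mu)\ge \frac{m^{1+c/2}}{C_2\sqrt n}.
$$

*Proof.* The likelihood depends on $\mu$ only through the relative order of the compared pairs. A rearrangement of $\mu$ that reverses no compared pair therefore preserves the joint probability of $\mu$ and the data.

Let $N_g$ be the expected number of pairs at distance $g$ in $\mu$ that some judge compares. By Theorem 1, $N_1\le nC_1m^{1-c}$. The probability that more than half of the neighbour pairs are compared is at most $2N_1/(m-1)$. Otherwise $\mu$ has at least $(m-1)/2$ competitors with the same posterior probability, obtained by exchanging uncompared neighbours. Hence

$$
\mathrm P(\hat\mu=\mu)\le \frac{2N_1}{m-1}+\frac2{m+1}\le 6C_1nm^{-c}.
$$

Suppose that $\mu_k$ and $\mu_{k+g}$ are compared, with $g\ge2$. Either $\mu_k$ and $\mu_{k+1}$ are compared, or exchanging them gives a compared pair at distance $g-1$. Thus $N_g\le N_1+N_{g-1}$, and so $N_g\le gN_1$.

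Take $g=\lfloor(m^c/(4C_1n))^{1/2}\rfloor$, so that $1\le g\le m/4$. Call $k\le m-g$ *free* if no judge compares $\mu_k$ with any of $\mu_{k+1},\dots,\mu_{k+g}$. The expected number of free positions is at least $m-g-g^2N_1\ge m/2$.

Put $\epsilon_k=|\hat\mu^{-1}_{\mu_k}-k|$. On the event that $k$ is free, moving $\mu_k$ to position $k+g$ is injective, preserves probabilities and leaves the data unchanged. The errors on the moved object before and after the move add up to at least $g$. Therefore

$$
\mathrm E\epsilon_k+\mathrm E\epsilon_{k+g}\ge g\,\mathrm P(k\text{ is free}).
$$

Summing over $k$ gives $\mathrm E\sum_k\epsilon_k\ge gm/4$. Since $\sum_k\epsilon_k\le2K(\hat\mu,\mu)$ [5], we obtain $\mathrm EK(\hat\mu,\mu)\ge gm/8$, which implies the claim. □

**Remark** A single Mallows ranking with fixed precision parameter is at expected Kendall distance $O(m)$ from $\mu$. For large $m$ it is therefore more accurate than any estimator built from $o(m^c)$ sorted rankings.

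### 3.2 An upper bound without knowledge of the algorithm

We now assume, as in [2], that $y$ is uniform and that the algorithm refers to objects only by their places in $y$. The next complement uses a classical transposition argument (see [4] for related monotonicity properties).

**Proposition 1.** *Suppose that each judge compares each pair of neighbours with probability at least $\kappa$. Then pairwise majority returns $\mu$ with probability at least $1-m^2\exp(-n\theta^2\kappa^2/2)$. One can always take $\kappa=\binom m2^{-1}$, so $O(\theta^{-2}m^4\log m)$ judges suffice.*

*Proof.* Label the objects so that $\mu$ is the identity, and let $p_{ij}$ be the probability that a given judge puts $i$ before $j$.

Exchange $k$ and $k+1$ in $y$, keeping the private randomness and the answers as seen by the algorithm. This involution exchanges $k$ and $k+1$ in $x$. It preserves the probability of a run in which they are not compared. It multiplies by $\pi/(1-\pi)$ the probability of a run in which they are wrongly compared.

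It follows that $p_{k,k+1}-p_{k+1,k}\ge\theta\kappa$. For $i<k$ it also follows that the relative order $(k,i,k+1)$ is at least as likely as $(k+1,i,k)$, that is, $p_{i,k+1}\ge p_{ik}$. Thus $p_{ij}\ge(1+\theta\kappa)/2$ for all $i<j$, and Hoeffding's inequality gives the bound. The last assertion holds because the first compared pair is uniform. □

## 4 Illustration on two sorting algorithms

**Proposition 2.** *For the ISR model, the conclusions of Theorems 1 and 2 hold with $c=1$ and $C_1=2/(1-\pi)$.*

*Proof.* In this model the $j$th object is compared with the objects of the current list, starting from the front, until an answer stops it. Given $\mu$ and the list, it reaches the $k$th of them with probability at most $\pi^{k-1}$.

Given the list, it is a neighbour of this $k$th object with probability $(2/j)(j/m)=2/m$. The first factor is the chance of being consecutive among the first $j$ objects. The second is the chance that no later object falls between them. Summing over $j$ and $k$ gives the bound, and the proof of Theorem 2 applies unchanged. □

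**Proposition 3.** *Quicksort with uniform pivots compares each pair of neighbours with probability at least $m^{-\gamma}$, where $\gamma=2\log(1/\pi)/\log(4/3)$.*

*Proof.* We show by induction that two neighbours sharing a sublist with $k$ other objects are compared with probability at least $(k+1)^{-\gamma}$. They are certainly compared if one of them is the pivot, which settles $k=0$.

Otherwise both are correctly compared with the pivot with probability $\pi^2$. They then share a sublist with $k'$ others. If $i$ of the $k$ objects precede them in $\mu$, then

$$
\mathrm Ek'=\frac{k-1}2+\theta\,\frac{i(k-i)}k,
$$

so that $1+\mathrm Ek'\le\frac34(k+1)$. Jensen's inequality and $\pi^2(4/3)^\gamma=1$ complete the induction. □

In particular, the exponent $c$ in Theorem 1 must tend to $0$ as $\pi\to1$. Table 1 collects the bounds.

Table 1: Number of judges for exact recovery of $\mu$, with $\pi$ fixed and $y$ uniform

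| model | necessary | sufficient |
|---|---|---|
| Mallows $\Phi$ [3] | $\Omega(\log m)$ | $O(\log m)$ |
| any sorting algorithm | $\Omega(m^c)$ | $O(m^4\log m)$ |
| insertion sort (ISR) | $\Omega(m)$ | $O(m^4\log m)$ |
| quicksort | $\Omega(m^c)$ | $O(m^{2\gamma}\log m)$ |

## 5 Discussion

Sorting spares a judge most of the comparisons of the classical paired comparison models. Theorem 2 shows that obtaining transitivity in this way has a polynomial statistical cost, which no choice of algorithm removes. The choice still matters: for reliable judges and many objects, quicksort needs far fewer rankings than insertion sort.

The exponent produced by our proof is very small, and the result is asymptotic. It does not bear on the range $m\le10$ that motivated insertion sort in [2]. Finding the best exponent as a function of $\pi$ is open. Independence of the judges is also used, so designs in which the presentation order depends on earlier judges' answers are not covered.

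## A. Notations for the proof of Theorem 1

By conditioning, we may assume that $y$ and the private randomness are fixed. Logarithms are natural. The comparisons are numbered $e=1,\dots,T$. Comparison $e$ involves objects $u_e$ and $v_e$, and its answer is $+$ if it puts $u_e$ before $v_e$, and $-$ otherwise.

**Types.** We use the standard decomposition of symmetric noise. Independently of everything earlier, a comparison is *attentive* with probability $\theta$, and its answer is then correct. Otherwise it is a *guess*, and its answer is a fair coin. The algorithm does not see the types.

Let $\mathscr F_e$ be generated by the types and answers of the first $e$ comparisons. Let $\mathscr F_e^-$ be generated by $\mathscr F_{e-1}$ and the type of $e$. We view an attentive comparison as an arc from the object put first (its tail) to the other (its head). Given $\mathscr F_e$, the ordering $\mu$ is uniform among those compatible with the arcs so far.

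**Precision and entropy.** Let $A_e$ be the event that $u_e$ and $v_e$ are neighbours, and put

$$
a_e=\tfrac12\,\mathrm P(A_e\mid\mathscr F_{e-1}).
$$

By Lemma 1, each of the two ways of being neighbours has conditional probability $a_e$. The quantity to be bounded in Theorem 1 is $2\,\mathrm E\sum_ea_e$.

Let $h_e$ be the entropy of the answer given $\mathscr F_e^-$. It is at most $\log2$, with equality for a guess.

**Length.** Put $\Delta_e=x^{-1}_{v_e}-x^{-1}_{u_e}$. Its sign is the answer to $e$, and $1\le|\Delta_e|\le m$. Define

$$
\ell_e^1=\mathrm E\big[|\Delta_e|\ \big|\ \mathscr F_{e-1},\ e\text{ attentive}\big],\qquad
\ell_e^0=2\,\mathrm E\big[|\Delta_e|\ \big|\ \mathscr F_{e-1},\ e\text{ a guess}\big].
$$

Let $\ell_e$ be the one that corresponds to the actual type of $e$. Then $\ell_e/2\le\mathrm E[|\Delta_e|\mid\mathscr F_e^-]\le\ell_e$.

Given $\mathscr F_{e-1}$, $\mu$ and the answer $\pm$, the mean $\chi(\mu,\pm)$ of $|\Delta_e|$ does not depend on the type of $e$. Now $\ell_e^0$ is the conditional mean of $\chi(\mu,+)+\chi(\mu,-)$, whereas $\ell_e^1$ keeps only the term of the correct answer. Hence

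$$
1\le\ell_e^1\le\ell_e^0\le2m. \tag{A.1}
$$

**Parameters.** Let $B\ge20$ be an integer, to be chosen in terms of $\pi$ only, and set

$$
t=\frac1B,\qquad s=\frac{t}{2-\pi},\qquad \lambda=B^8,\qquad M=B^{2/s}.
$$

Note that $1<t/s<3/2$.

**The graph at a pair of scales.** For $\eta,\sigma>0$, put $\alpha_e=a_e/\eta$ and $\beta_e=\ell_e/\sigma$. Each comparison belongs to exactly one of three classes, determined by $\mathscr F_e^-$. It is

- *linking* if $\alpha_e\ge1$ or $\beta_e<\min(1,B\alpha_e)$;
- *intermediate* if $1/B\le\alpha_e<1$ and $\beta_e\ge1$;
- *weak* if $B\alpha_e<1$ and $\beta_e\ge B\alpha_e$.

Let $G(\eta,\sigma)$ be the graph on the objects whose edges are the linking comparisons, added in time order. It increases with $\sigma$. Its *greedy forest* consists of the edges that join two different components when they are added.

The central quantity is

$$
d(\eta,\sigma)=\#\{e\text{ in the greedy forest of }G(\eta,\sigma):\ \beta_e\ge1\}.
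$$

All the edges counted here belong to $Q=\{e:\alpha_e\ge1,\ \beta_e\ge1\}$. We also put

$$
\Xi=\sum_{e\in G(\eta,M\sigma)}\min(1,\beta_e^{1/4}),
$$

where $\beta_e$ still means $\ell_e/\sigma$.

## B. Two entropy inequalities

The scales $\eta$ and $\sigma$ are fixed in this appendix. Measuring the progress of a sort by an entropy is classical, notably in the work of Kahn and Kim [12]. The two potentials below are adapted to a pair of scales.

### B.1 Precision requires information

**Proposition 4.** *We have*

$$
(\log B-1)\,\mathrm E\,d(\eta,\sigma)\le
\mathrm E\sum_{\substack{e\text{ intermediate}\\ \text{and attentive}}}h_e
+\frac4\theta\,\mathrm E\sum_{e\text{ weak}}B\alpha_e+\frac{2B}{\theta\eta}.
$$

*Proof.* Write $\Lambda=1+2\,\mathrm E\sum_{e\text{ weak}}a_e$.

*Step 1: an auxiliary process.* Alongside the sort we maintain a probability law $\rho$ for a vector $z\in\{0,\frac1B,\dots,\frac{B-1}B\}^m$. Each component of the current graph $G(\eta,\sigma)$ is either *active* or *dormant*. Two properties hold throughout:

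- under $\rho$, the difference of two coordinates in the same component is constant;
- $z$ vanishes on the dormant components.

Initially $z=0$ and all components are dormant.

Before the type of $e$ is revealed, we check whether $u_e$ and $v_e$ lie in different components, $a_e\ge\eta/B$ and $\ell_e^0\ge\sigma$. If so, we *activate* each of their two components that is dormant. This means giving all its coordinates one common new uniform value, independent of the rest.

Put $\delta_e=z_{v_e}-z_{u_e}$. Let $H(\delta_e)$ be its entropy and let $b_e=\min_\xi\mathrm E_\rho|\delta_e-\xi|$, both computed at this moment. Once the type and the answer are revealed, there are three cases.

(i) *The endpoints are in the same component, or $e$ is weak.* We leave $\rho$ unchanged.

(ii) *The comparison links two components, at least one of which is dormant.* We give all the coordinates of a dormant one the value of the other endpoint. Then $\delta_e=0$. The merged component is active if one of the two was.

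(iii) *The comparison is linking or intermediate, between two different active components.* Let $q=\mathrm P(+\mid\mathscr F_e^-)$. Cutting at a quantile $\xi$ of $\delta_e$, write

$$
\rho=q\rho^++(1-q)\rho^-,
$$

where $\delta_e\ge\xi$ under $\rho^+$ and $\delta_e\le\xi$ under $\rho^-$. The densities of $\rho^\pm$ with respect to $\rho$ are taken to be functions of $\delta_e$. (Such quantile cuts are familiar from feedback coding [11].) If $e$ is attentive, we replace $\rho$ by $\rho^\pm$ according to the answer. Next, if $e$ is linking, we draw a value of $\delta_e$ from the current law, using external randomness, and condition on it. The merged component is active.

These cases are exhaustive. Indeed, by (A.1), an intermediate comparison between different components finds both of them active.

Let $J$ be the set of comparisons with $\alpha_e\ge1$ whose endpoints lie in different active components after the activation step. Every comparison counted by $d(\eta,\sigma)$ belongs to $J$, again by (A.1).

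*Step 2: the number $N$ of activations.* Suppose that a component $U$ is activated at comparison $e$, with $u_e\in U$, say. Condition on $\mathscr F_{e-1}$ and on $u_e$ preceding $v_e$ in $\mu$. Apply Lemma 1 to the indicator of the complement of $U$, and multiply by the conditional probability that $u_e$ precedes $v_e$. This gives

$$
\frac\eta B\le a_e\le\mathrm P(\mu_1\in U\mid\mathscr F_{e-1})+\sum_{f}\mathrm P(A_f\mid\mathscr F_{e-1}),
$$

where $f$ runs over the earlier arcs entering $U$.

All these arcs are weak: a linking arc would lie inside a component, and an intermediate one would already have made its endpoints active. The activated sets are disjoint, and activation at $e$ is determined by $\mathscr F_{e-1}$. Summing and taking expectations therefore gives

$$
\mathrm EN\le B\Lambda/\eta. \tag{B.1}
$$

*Step 3: the deviations $b_e$.* For each attentive comparison $f$, define a number $k_f$ just after $f$ is processed. If $f$ is weak, $k_f=-1$. Otherwise $k_f$ is the minimum of $z_{\rm head}-z_{\rm tail}$ on the support of $\rho$.

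The inequality $z_{\rm head}-z_{\rm tail}\ge k_f$ remains valid at all later times. For weak $f$ this holds because $z\in[0,1]^m$. For other $f$, either the endpoints are in one component, so their difference never changes, or both are active, so their coordinates are never reassigned.

Applying Lemma 1 to any $z$ in the final support yields

$$
\sum_{f\text{ attentive}}\mathrm P(A_f\mid\mathscr F_T)\,k_f\le1.
$$

Let $\bar k_f^\pm$ be the mean of $k_f$ over the external draw at step $f$, if there is one, when the answer is $\pm$. The external randomness is independent of the sorting process. For attentive $f$, each of the events $A_f\cap\{+\}$ and $A_f\cap\{-\}$ has probability $a_f$ given $\mathscr F_f^-$. Taking expectations, we get

$$
\mathrm E\sum_{f\text{ attentive}}a_f(\bar k_f^++\bar k_f^-)\le1.
$$

The sum $\bar k_f^++\bar k_f^-$ equals $-2$ for weak $f$. For other $f$, it is $0$ in cases (i) and (ii), and at least $\xi-\xi=0$ in case (iii). For $f\in J$ it equals

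$$
\mathrm E_{\rho^+}\delta_f-\mathrm E_{\rho^-}\delta_f
=\mathrm E_{\rho^+}|\delta_f-\xi|+\mathrm E_{\rho^-}|\delta_f-\xi|\ge b_f.
$$

Hence the expected sum of $a_fb_f$ over the attentive $f\in J$ is at most $\Lambda$. Membership in $J$ and the numbers $a_f,b_f$ are fixed before the type of $f$ is drawn, and $a_f\ge\eta$ on $J$. Therefore

$$
\mathrm E\sum_{e\in J}b_e\le\frac{\Lambda}{\theta\eta}. \tag{B.2}
$$

*Step 4: the entropy balance.* Put

$$
\Gamma=(\text{number of active components})\log B-H(\rho).
$$

It starts at $0$. It stays nonnegative, because $z$ is determined by one coordinate in each active component.

Activations and cases (i) and (ii) leave $\Gamma$ unchanged. In case (iii), an intermediate comparison increases it on average by at most $h_e$ if attentive, and not at all otherwise. For a linking comparison in case (iii), the overall effect is to condition $\rho$ on a value of $\delta_e$ distributed as under $\rho$. The mean change of $\Gamma$ is then $H(\delta_e)-\log B$. Call these comparisons *mergers*; there are at most $N$ of them. We obtain

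$$
0\le\mathrm E\sum_{\substack{e\text{ intermediate}\\ \text{and attentive}}}h_e+\mathrm E\sum_{e\text{ merger}}\big(H(\delta_e)-\log B\big).
$$

Since $B\delta_e$ is an integer in $(-B,B)$, we always have $H(\delta_e)-\log B\le\log2$. Since $\sum_{j\in\mathbb Z}\exp(-|j-\xi|)<\exp(1)$ for every real $\xi$, Gibbs' inequality also gives $H(\delta_e)\le1+Bb_e$.

We use the second bound for the mergers counted by $d(\eta,\sigma)$, and the first for the others. By (B.1) and (B.2),

$$
B\,\mathrm E\sum_{e\in J}b_e+(\log2)\,\mathrm EN\le \frac{2B\Lambda}{\theta\eta},
$$

and the proposition follows. □

### B.2 Every answer uses up length

Let $\varepsilon$ be the binary entropy of $9/\sqrt\lambda$, and put $\zeta=2\lambda^{-1/2}+\lambda^{-2}(\sqrt B+9\log M)$.

**Proposition 5.** *We have*

$$
\begin{aligned}
\mathrm E\sum_{e:\ \alpha_e\ge1,\ \beta_e\ge\lambda^3}(h_e-\varepsilon)\le\mathrm E\Big[&\int_\sigma^\infty d(\eta,\sigma')\frac{d\sigma'}{\sigma'}+\big(\sqrt B+\log(2\lambda)\big)\,d(\eta,\sigma)\\
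&+\frac{|Q|}{\sqrt B}+\zeta\,\Xi+\sum_{e\in Q}\log_+\frac{\beta_e}M\Big].
\end{aligned}
$$

*Proof.* *Step 1: noisy measurements of the final ranking.* Let $Z_e,Z_e'$ be standard Gaussian variables, independent of each other and of the sort. For $e\in G(\eta,M\sigma)$, define

$$
Y_e=\Delta_e+\tau_eZ_e,\qquad\tau_e=\lambda\sigma\max(\beta_e,\sqrt{\beta_e}).
$$

For $e\in Q$, define also

$$
Y_e'=\Delta_e+\tau Z_e',\qquad \tau=\lambda^2\sigma.
$$

These measurements are appended to a vector $X$, in this order, after the type of $e$ is revealed and before its answer is. We never condition on their values.

Regard each measurement as a wire between $u_e$ and $v_e$, whose resistance is its noise variance. For $e\in Q$, let $R_e$ be the effective resistance between $u_e$ and $v_e$ through the wires preceding $Y'_e$. These include $Y_e$, so

$$
R_e\le\lambda^2\ell_e^2. \tag{B.3}
$$

Let $S$ be the entropy of the log-concave projection, described in Lemma 2. Our potential $\Psi$ is $S$ of the current conditional law of $X$, minus the differential entropy of its Gaussian noise. It is $0$ while $X$ is empty. It is always nonnegative, since $S$ is at least the differential entropy of $X$, which is at least that of its independent noise.

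*Step 2: changes in the potential.* By Lemma 2(b) and (c), appending $Y_e$ increases $\Psi$ by at most

$$
2\sqrt{\ell_e/\tau_e}=2\lambda^{-1/2}\min(1,\beta_e^{1/4}).
$$

To treat $Y_e'$, combine the earlier measurements with the coefficients of the unit electrical flow from $u_e$ to $v_e$. The position differences telescope to $\Delta_e$, and the combined noise has variance $R_e$. Subtracting this combination from $Y_e'$ leaves a Gaussian variable of variance $\tau^2+R_e$. By Lemma 2(b) and (c), appending $Y_e'$ increases $\Psi$ by at most $\frac12\log(1+R_e/\tau^2)$.

By Lemma 2(a), revealing a type or an answer does not increase $\Psi$ on average. If $\alpha_e\ge1$ and $\beta_e\ge\lambda^3$, then $\mathrm E[|\Delta_e|\mid\mathscr F_e^-]\ge\lambda\tau/2$. The answer is the sign of $\Delta_e$, so Lemma 3 shows that revealing it decreases $\Psi$ on average by at least $h_e-\varepsilon$. Therefore

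$$
\mathrm E\sum_{e:\ \alpha_e\ge1,\ \beta_e\ge\lambda^3}(h_e-\varepsilon)\le2\lambda^{-1/2}\,\mathrm E\,\Xi+\mathrm E\sum_{e\in Q}\tfrac12\log\Big(1+\frac{R_e}{\tau^2}\Big). \tag{B.4}
$$

*Step 3: a deterministic bound on the resistances.* For $\sigma'\in[\sigma,M\sigma]$, keep one wire for each edge $f$ of $G(\eta,\sigma')$. We keep $Y'_f$ if $f\in Q$, and $Y_f$ otherwise. Discarding the other wires can only increase effective resistances.

An edge of $G(\eta,\sigma')$ outside $Q$ has $\ell_f<\sigma'$. The retained resistances thus satisfy

$$
r_f=\lambda^4\sigma^2\quad(f\in Q),\qquad r_f\le\lambda^2\sigma'^2\min(1,\beta_f)\quad(f\notin Q). \tag{B.5}
$$

Take first $\sigma'=\sigma$, and write $d=d(\eta,\sigma)$. By (B.5), the greedy forest has total resistance at most $\tau^2(d+\lambda^{-2}\Xi)$. By Lemma 4, the edges of $Q$ outside this forest contribute to the last sum in (B.4) at most

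$$
\sqrt{|Q|(d+\lambda^{-2}\Xi)}\le\frac{|Q|}{\sqrt B}+\sqrt B\,(d+\lambda^{-2}\Xi). \tag{B.6}
$$

For the remaining $d$ edges of $Q$, we use

$$
\tfrac12\log\Big(1+\frac{R_e}{\tau^2}\Big)\le\log(2\lambda)+\log_+\frac{\sqrt{R_e}}{\lambda^3\sigma}.
$$

Their contribution is thus at most

$$
d\log(2\lambda)+\int_\sigma^\infty\#\{e\in Q:\sqrt{R_e}>\lambda^3\sigma'\}\,\frac{d\sigma'}{\sigma'}. \tag{B.7}
$$

By (B.3), every edge counted in the integrand has $\ell_e>\sigma'$. The range $\sigma'>M\sigma$ therefore contributes at most $\sum_{e\in Q}\log_+(\beta_e/M)$.

For $\sigma'\le M\sigma$, at most $d(\eta,\sigma')$ of the counted edges lie in the greedy forest of $G(\eta,\sigma')$. Let $k$ be the number of the others. By (B.5), this forest has total resistance at most $\lambda^4\sigma'^2\Xi$. Lemma 4 with $r=\lambda^6\sigma'^2$ gives $k\log2\le2\sqrt{k\lambda^{-2}\Xi}$, hence $k\le9\lambda^{-2}\Xi$. This range therefore contributes at most

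$$
\int_\sigma^\infty d(\eta,\sigma')\frac{d\sigma'}{\sigma'}+9\lambda^{-2}\,\Xi\log M.
$$

Combining these bounds with (B.4), (B.6) and (B.7) proves the proposition. □

## C. Proof of Theorem 1

Give comparison $e$ the weight $w_e=a_e^t\ell_e^s$, and put

$$
W=\mathrm E\sum_ew_e,\qquad W_0=\mathrm E\sum_{e\text{ guess}}w_e,\qquad I=\mathrm E\sum_{e\text{ attentive}}h_ew_e.
$$

These quantities are finite. Since $a_e$ does not depend on the type of $e$, (A.1) and $h_e\le\log 2$ give

$$
W_0\ge(1-\theta)W=2(1-\pi)W,\qquad I\le W\log2. \tag{C.1}
$$

For a random quantity $F(\eta,\sigma)$, define its average over scales by

$$
\langle F\rangle=ts\int_0^\infty\!\!\int_0^\infty\mathrm E\,F(\eta,\sigma)\,\eta^{t-1}\sigma^{s-1}\,d\eta\,d\sigma.
$$

Thus $\langle|Q|\rangle=W$. Put $D=\langle d\rangle$, so that $D\le W$.

Below, $o(1)$ denotes a quantity that depends only on $B$ and $\pi$ and tends to $0$ as $B\to\infty$. The constants $C_B$ also depend only on $B$ and $\pi$.

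*Averaging Proposition 4.* A comparison is intermediate when $a_e<\eta\le Ba_e$ and $\sigma\le\ell_e$. It is weak when $\eta>Ba_e$ and $\sigma\le\ell_e\eta/(Ba_e)$. Direct integration gives

$$
\Big\langle\sum_{\substack{e\text{ intermediate}\\ \text{and attentive}}}h_e\Big\rangle=(B^t-1)I,\qquad
\Big\langle\sum_{e\text{ weak}}B\alpha_e\Big\rangle=\frac{tB^t}{1-t-s}\,W.
$$

We always have $d\le m$, and $d=0$ when $\sigma>2m$. The last term of Proposition 4 can therefore be replaced by

$$
\min\Big(\frac{2B}{\theta\eta},\ m\log B\Big)\mathbf 1\{\sigma\le2m\},
$$

whose average is at most $C_Bm^{1-t+s}$. Since $B^t-1=(1+o(1))\,t\log B$, dividing by $\log B-1$ yields

$$
D\le t\big(I+o(1)W\big)+C_Bm^{1-t+s}. \tag{C.2}
$$

*Averaging Proposition 5.* The average of its left side is

$$
\lambda^{-3s}(I+W_0\log2-\varepsilon W)\ge I+W_0\log2-o(1)W.
$$

On the right side, Fubini's theorem gives

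$$
\Big\langle\int_\sigma^\infty d(\eta,\sigma')\frac{d\sigma'}{\sigma'}\Big\rangle=\frac Ds,\qquad
\Big\langle\sum_{e\in Q}\log_+\frac{\beta_e}M\Big\rangle=\frac{W}{sM^s}=o(1)W.
$$

An edge of $G(\eta,M\sigma)$ satisfies $\eta\le a_e\max(1,MB/\beta_e)$. Integrating first in $\eta$ and then in $\sigma$, we get

$$
\langle\Xi\rangle\le(MB)^t\Big(1+\frac s{1/4-t-s}\Big)W\le4B^3W.
$$

As $\zeta=O(B^{-4})$, this gives $\zeta\langle\Xi\rangle\le o(1)W$. Also $\langle|Q|\rangle/\sqrt B=o(1)W$ and $\sqrt B+\log(2\lambda)=o(1)/s$. Altogether,

$$
I+W_0\log2\le(1+o(1))\frac Ds+o(1)W. \tag{C.3}
$$

*Conclusion.* Insert (C.2) into (C.3), and use $t/s=1+(1-\pi)$. This gives

$$
W_0\log2\le(1-\pi)I+o(1)W+C_Bm^{1-t+s}.
$$

By (C.1),

$$
\big((1-\pi)\log2-o(1)\big)W\le C_Bm^{1-t+s}.
$$

Fix $B$, depending only on $\pi$, so large that the factor on the left is positive. Since $a_e\le1\le\ell_e$, we have $a_e\le w_e$. The expected number of comparisons between neighbours is therefore at most $2W$, and Theorem 1 holds with $c=t-s>0$. □

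## D. Lemmas

The first lemma is a discrete form of the classical balance between the facets of a polytope, here the order polytope [17].

**Lemma 1.** *Let $\mu$ be uniform among the orderings compatible with an acyclic set of arcs. If $u$ and $v$ are not joined by an arc, then $u$ is as likely to come immediately before $v$ as immediately after it. Moreover, let $A_f$ be the event that the endpoints of the arc $f$ are neighbours. For all $z\in\mathbb R^m$,*

$$
\sum_f\mathrm P(A_f)\,(z_{{\rm head}(f)}-z_{{\rm tail}(f)})=\mathrm E[z_{\mu_m}-z_{\mu_1}].
$$

*Proof.* Exchanging two neighbours not joined by an arc preserves compatibility, which proves the first claim. Now take the expectation of the telescoping sum $\sum_k(z_{\mu_{k+1}}-z_{\mu_k})$. By the first claim, the pairs not joined by an arc cancel. □

Let $\operatorname{Ent}$ denote differential entropy. For laws on $\mathbb R^k$, write $\nu\preceq P$ if $\int\varphi\,d\nu\le\int\varphi\,dP$ for every convex $\varphi$. This relation implies equal means, and it is preserved by mixtures and linear maps.

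We use the following result of Dümbgen, Samworth and Schuhmacher [6, Theorem 2.2 and Remark 2.3]. If $P$ has a finite first moment and full support, there is a finite concave function $\psi$ such that $\exp\psi$ is the density of a law $P^*\preceq P$, and $\int\psi\,dP^*=\int\psi\,dP$. (The equality is their inequality (2), applied to $\pm\psi$.) The law $P^*$ is the *log-concave projection* of $P$.

We put $S(P)=\operatorname{Ent}(P^*)$, and write $S(X)$ when $X$ has law $P$. All the laws to which $S$ is applied are finite mixtures of nondegenerate Gaussian laws.

**Lemma 2.** *$S(P)$ is the maximum of $\operatorname{Ent}(\nu)$ over the laws $\nu\preceq P$ having a density. Moreover:*

*(a) If $P=qP_++(1-q)P_-$, then $S(P)\ge qS(P_+)+(1-q)S(P_-)+\mathscr I$. Here $\mathscr I\ge0$ is the mutual information between a sign, equal to $+$ with probability $q$, and a sample from the corresponding law $P_\pm^*$.*

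*(b) For a real variable $Y$ and a linear form $L$, $S(X,Y)\le S(X)+S(Y-L(X))$.*

*(c) If $Z$ is standard Gaussian and independent of $\Delta$, then $S(\Delta+\tau Z)\le\operatorname{Ent}(\tau Z)+2\sqrt{\mathrm E|\Delta|/\tau}$.*

*Proof.* If $\nu\preceq P$, Gibbs' inequality and the convexity of $-\psi$ give

$$
\operatorname{Ent}(\nu)\le-\int\psi\,d\nu\le-\int\psi\,dP=\operatorname{Ent}(P^*).
$$

For (a), the mixture $qP_+^*+(1-q)P_-^*$ is dominated by $P$, and its entropy is the right side.

For (b), the map $(X,Y)\mapsto(X,Y-L(X))$ preserves volume. Apply it to the projection of the law of $(X,Y)$. The two marginals of the image are dominated by the laws of $X$ and $Y-L(X)$, and entropy is subadditive.

For (c), we may take $\tau=1$. For $r>0$, let $V(z)=z^2/2$ when $|z|\le r$, and $V(z)=r|z|-r^2/2$ otherwise. This function is convex, $r$-Lipschitz and at most $z^2/2$. Also $\int\exp(-V)\le\int\exp(-z^2/2)\,dz+2/r$, and the last integral exceeds $2$. Hence

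$$
S(\Delta+Z)\le\mathrm EV(\Delta+Z)+\log\int\exp(-V)\le\operatorname{Ent}(Z)+r\,\mathrm E|\Delta|+\frac1r.
$$

It remains to take the infimum over $r$. □

**Lemma 3.** *Suppose that one coordinate of $X$ is $Y=\Delta+\tau Z$, where $Z$ is standard Gaussian and independent of $\Delta$. Suppose also that $\Delta\ne0$ and $\mathrm E|\Delta|\ge\lambda\tau/2$, with $\lambda\ge18^2$. Let $P_\pm$ be the laws of $X$ given the sign of $\Delta$, and let $h$ be the entropy of this sign. Then in Lemma 2(a) we have $\mathscr I\ge h-\varepsilon$, where $\varepsilon$ is the binary entropy of $9/\sqrt\lambda$.*

*Proof.* Take $\tau=1$ and put $r=\sqrt\lambda$. By symmetry we may assume $\mathrm E[\Delta\mid+]\ge\lambda/2$.

By convex domination, the positive part of $Y$ has mean at most $1$ under $P_-^*$, and its negative part has mean at most $1$ under $P_+^*$. Thus $P_-^*(Y>r)\le1/r$, and the function $F(z)=P_+^*(Y>z)$ satisfies $F(-r)\ge1-1/r$.

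Under $P_+^*$ the mean of $Y$ is at least $\lambda/2>r$, so $F(r)>0$. The function $F$ is log-concave, because $P_+^*$ is. With $\omega=\log(F(-r)/F(r))$, we therefore have $F(z)\le\exp(-\omega(z-r)/(2r))$ for $z\ge r$. Integrating gives $\lambda/2\le r+2r/\omega$, so $\omega\le8/r$ and $F(r)\ge1-9/r$.

The test $Y>r$ thus recovers the sign with error probability at most $9/r\le\frac12$. Fano's inequality concludes the proof. □

The last lemma rests on Rayleigh's monotonicity principle and on Kirchhoff's formula [13, 14].

**Lemma 4.** *Let an electrical network be built edge by edge, and let $r_F$ be the total resistance of its greedy forest. Let $e_1,\dots,e_k$ be edges outside this forest, each of resistance at most $r$. Let $R_j$ be the effective resistance between the endpoints of $e_j$ just before it is added. Then*

$$
\sum_{j=1}^k\log\Big(1+\frac{R_j}r\Big)\le2\sqrt{\frac{k\,r_F}r}.
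$$

*Proof.* Delete the other edges outside the forest, and raise the resistance of each $e_j$ to $r$. This can only increase the $R_j$. We may then add the whole forest first, since edges that join different components do not alter the effective resistances inside a component.

Let $\mathcal Z$ be the sum, over maximal spanning forests, of the product of their conductances. By Kirchhoff's formula, adding $e_j$ multiplies $\mathcal Z$ by $1+R_j/r$.

Each maximal spanning forest of the final network is obtained from the greedy forest by removing some number $i$ of its edges and adding $i$ of the $e_j$. The sum, over sets of $i$ removed edges, of the product of their resistances is at most $r_F^i/i!$. Hence

$$
\prod_{j=1}^k\Big(1+\frac{R_j}r\Big)\le\sum_{i\ge0}\binom ki\frac{(r_F/r)^i}{i!}\le\sum_{i\ge0}\frac{(k\,r_F/r)^i}{(i!)^2}\le\exp\Big(2\sqrt{\frac{k\,r_F}r}\Big).
$$

Taking logarithms gives the result. □
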